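# Instance-optimal greedy algorithms for transportation and flow problems given by lists

Claude

*Autonomous unpublished manuscript*

**Keywords:** Transportation problem; Greedy algorithm; Instance optimality; Minimum cost flow; Matching

## Abstract

We study how much of a transportation problem must be read in order to solve it. Suppose each demand location lists the warehouses by increasing cost, without ties. Then Liu's dual greedy algorithm can be run so that it reads only entries that every correct algorithm must read. For minimum cost flow in a multigraph given by incidence lists with positive costs, we construct a greedy algorithm that makes, on every instance, at most twice as many probes as any correct algorithm. The same holds for integer programs with two $\pm1$ entries per column. The factor two is best possible, and no constant is possible with three entries. For flows in networks of size $n$ with $O(\log n)$-bit numbers, a second algorithm runs in time $O(n^\varepsilon)$ times the sum of this least number of probes and the size of the data given outside the lists.

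## 1. Introduction

A commodity is stocked at $M$ warehouses and needed at $N$ locations. Warehouse $i$ holds $k_i\ge0$ units, location $j$ needs $d_j>0$ units, and $\sum_i k_i\ge\sum_j d_j$. With unit costs $c_{ij}\ge0$, the transportation problem is

$$\min\Big\{\sum_{i,j}c_{ij}x_{ij}\ :\ \sum_j x_{ij}\le k_i,\ \ \sum_i x_{ij}\ge d_j,\ \ x\ge0\Big\}.\tag{1}$$

Liu [11] writes its dual as

$$\max_{u\ge0}\ f(u)=\sum_j d_jv_j(u)-\sum_i k_iu_i,\qquad v_j(u)=\min_i\{c_{ij}+u_i\},\tag{2}$$

and solves it greedily, raising a set of prices $u_i$ at a time.

The costs often come from a nearest-neighbor index or from a search in a large road network. A greedy method needs only the routes that are cheap at the current prices, so it may stop after seeing a small part of the input. We ask whether any other method could see less. Following Fagin et al. [8], call an algorithm *instance optimal* if, on every instance, it is within a constant factor of every correct algorithm, including one designed for that instance.

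For sorted lists without ties, we show that Liu's algorithm is instance optimal with factor one (Theorem 1). Our main results concern capacitated networks with positive costs, where one can search from both the supplies and the demands. We determine the least number $Q$ of probes needed on each instance and attain $2Q$ (Theorem 2). For flows we then obtain a running time that is almost linear in $Q$, apart from terms for the data outside the lists and for the length of the numbers (Theorem 3).

The closest earlier result is that of Haeupler et al. [9], who proved bidirectional Dijkstra search instance optimal for a shortest path in a multigraph with positive lengths. That is the case of one unit of flow. General minimum cost flows can be computed in almost linear time (Chen et al. [4], van den Brand et al. [2]), and a recent preprint gives near-linear time (Wice [15]). These bounds grow with the whole network, which can be arbitrarily larger than $Q$.

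Steepest dual ascent and convergence to least prices go back to Hassin [10] and Demange et al. [5]. U et al. [14] read assignment costs lazily, and Nisan and Segal [12] show that verifying an efficient allocation requires finding prices. Our factor two is related to the witness sets of Erlebach et al. [7] and uses the accounting of Bar-Yehuda and Even [1]. Letting nodes absorb flow in proportion to their degrees comes from local clustering (Orecchia and Zhu [13]). Theorem 3 uses the data structure of Chen et al. [3] and adapts their barrier method.

Throughout, quantities are integers, costs are finite binary fractions with no limit on their length known in advance, and instances are feasible. An algorithm must return an optimal solution and the optimal value $\mathrm{OPT}$. It may be randomized. It is *correct* if it never errs, and it has *error* $\eta<1/2$ if it errs with probability at most $\eta$ on each instance. We use the following standard observation.

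(∗) Suppose two instances have different optimal values, and give the same answers unless an event $\mathcal E$ occurs in the run on the first. Then $\Pr(\mathcal E)\ge1-2\eta$.

Indeed, the two success probabilities add up to at most $1+\Pr(\mathcal E)$.

## 2. The greedy algorithm on sorted lists

In this section $k$ and $d$ are given. Location $j$ has a list of all warehouses with costs $c_j^1<\dots<c_j^M$. A *probe* of this list returns its next warehouse and cost.

As in [11], let $e_A$ be the indicator vector of a set $A$ of warehouses, and put

$$\sigma_u(A)=\{j:\arg\min_i\{c_{ij}+u_i\}\subseteq A\},\qquad \Delta_u(A)=\sum_{j\in\sigma_u(A)}d_j-\sum_{i\in A}k_i .$$

Thus $\Delta_u(A)$ is the slope of $f$ in direction $e_A$. Both $f$ and $\Delta_u$ are supermodular [11, Lemmas 1 and 2]. Hence (2) has a least optimal solution $u^*$, and $\Delta_u$ has a smallest maximizer. All lemmas are proved in the Appendix.

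**Lemma 1.** *Let $0\le u\le u^*$, and let $A$ be the smallest maximizer of $\Delta_u$.*

1. *Some coordinate of $u^*$ is zero.*
2. *$A=\emptyset$ if and only if $u=u^*$.*
3. *If $\alpha>0$ and $f$ is linear on the segment from $u$ to $u+\alpha e_A$, then $u+\alpha e_A\le u^*$.*

Write $v_j^*=v_j(u^*)$, and let $r_j$ be the least $t\ge1$ with $c_j^t\ge v_j^*$. It exists by part 1. In the following algorithm, $\ell_j$ is the last cost read from list $j$.

**Algorithm 1.**

1. Probe each list once and set $u=0$.
2. Let $A$ be the smallest maximizer of $\Delta_u$. If $A=\emptyset$, solve (1) on the routes read and stop.
3. Probe every list $j\in\sigma_u(A)$ with $v_j(u)=\ell_j$.
4. Take the largest $\alpha$ such that, for all $j\in\sigma_u(A)$, the number $v_j(u)+\alpha$ is at most $\ell_j$ and at most $c_{ij}+u_i$ for every entry read with $i\notin A$. Add $\alpha e_A$ to $u$ and go to step 2.

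**Theorem 1.** *For sorted lists without ties, Algorithm 1 solves (1) and reads exactly $r_j$ entries of list $j$. For each $j$, every algorithm with error $\eta$ reads at least $r_j$ entries of list $j$ with probability at least $1-2\eta$.*

**Proof.** We show by induction that $u\le u^*$, that $v_j(u)\le\ell_j$, and that at most $r_j$ entries of list $j$ have been read.

An unread entry has $c_{ij}+u_i>\ell_j\ge v_j(u)$, so the entries read determine $\Delta_u$. Let $A\ne\emptyset$. Lemma 1(3) with a very short segment gives $v_j^*>v_j(u)$ for $j\in\sigma_u(A)$. So a list is probed in step 3 only if $\ell_j<v_j^*$, that is, only if fewer than $r_j$ entries have been read. In step 4 we have $\alpha>0$, the bounds $v_j(u)\le\ell_j$ are kept, and $f$ is linear along the move. Lemma 1(3) completes the induction.

All prices are integer multiples of a common unit of the costs, so the algorithm stops. By Lemma 1(2) it stops at $u^*$. Then $\ell_j\ge v_j^*$, so exactly $r_j$ entries have been read. Unread routes are not tight, and no optimal plan uses them.

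For the lower bound we change list $j$ after its first $r_j-1$ entries and apply (∗). If $r_j=1$, add one to all its costs, which changes $\mathrm{OPT}$.

Otherwise, replace the remaining costs by distinct numbers strictly between $c_j^{r_j-1}$ and $v_j^*$. The new functions satisfy $v_j'\le v_j$ and $f'\le f$. Suppose the optimal value is unchanged, and let $u'$ be the least maximizer of $f'$. Then $u'$ maximizes $f$ and $f'(u')=f(u')$. Hence $u'\ge u^*$ and $v_j'(u')=v_j(u')\ge v_j^*$. But $u'$ has a zero coordinate, and all costs in the new list are below $v_j^*$. This is a contradiction. □

## 3. The greedy algorithm on networks

A *port* is a pair $p=(v,\pm)$ of a node and a sign. Let $\chi_p$ be the unit vector of $v$ with that sign. An *edge* $e$ has two ports $p,q$ as its ends, a column $a_e=\chi_p+\chi_q$, a cost $c_e$, and a capacity $U_e\in\{1,2,\dots,\infty\}$. Loops and parallel edges are allowed. We consider

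$$\min\Big\{c\cdot x\ :\ \sum_e a_ex_e=b,\ \ 0\le x\le U,\ \ x\text{ integer}\Big\}.\tag{3}$$

The node names are known. The *public data* are the nonzero entries of $b$, some edges with nonnegative costs, and a set of *closed* ports.

All other edges are *hidden*. They have positive costs and end at *open* ports. Each open port $p$ has a list of the hidden edges ending there, in arbitrary order and of unknown length. A probe returns the next edge with its name, ends, cost and capacity, or announces that the list has ended. In the latter case $p$ is *finished*. Let $w_p$ be the number of probes needed to finish $p$. Closed ports count as finished and have $w_p=0$.

An *arc* from $v$ to $v'$ is an edge with ends $(v,+)$ and $(v',-)$. The results of this section hold both for the general class and for the *directed class*, in which all edges are promised to be arcs.

The directed class is minimum cost flow. It contains transportation over a capacitated road network: add a source with closed ports and public arcs of capacity $k_i$ to the warehouses. The general class contains minimum $T$-joins, and hence minimum cost perfect matching of a node set $T$ under shortest-path distances. For this, close all minus ports, give each a public zero-cost loop of infinite capacity, and let $b$ be the indicator vector of $T$.

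**Example 1.** One unit must go from $s$ to $t$, and there is a public arc $st$ of cost 1. There are also two hidden bundles of parallel arcs of cost 1, one from $s$ to $s'$ and one from $t'$ to $t$. To exclude a cheaper arc $st$, one must finish $(s,+)$ or $(t,-)$, and either suffices. Thus, in contrast to Section 2, no particular list has to be read.

We relax (3) by letting ports absorb any imbalance for free. Given bounds $h_p\in[0,\infty]$ that vanish on closed ports, consider

$$\min\Big\{c\cdot x\ :\ \sum_e a_ex_e+\sum_p\chi_py_p=b,\ \ 0\le x\le U,\ \ 0\le y\le h\Big\}.\tag{4}$$

The variables are integers. In the directed class we also allow real variables, which changes no optimal value when the bounds are integral. The *mass* of a solution is $|y|=\sum_py_p$. An optimal solution of least mass is called *lean*.

For a set $W$ of ports containing the closed ones, let $R(W)$ be (4) with $h=0$ on $W$ and $h=\infty$ elsewhere. An optimal solution of $R(W)$ uses no hidden edge with both ends outside $W$, because absorbing at its ends is cheaper. So $R(W)$ can be solved once the ports in $W$ are finished.

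Call $W$ *sufficient* if $R(W)$ has value $\mathrm{OPT}$, and define

$$Q=\min\Big\{\sum_{p\in W}w_p\ :\ W\text{ is sufficient}\Big\}.$$

**Lemma 2.** *Let $x^*$ be optimal for (3).*

1. *If $W$ is not sufficient, there are ports $p,q\notin W$ and an integer vector $z$ with $\sum_ea_ez_e+\chi_p+\chi_q=0$, $\ 0\le x^*+z\le U$ and $c\cdot z<0$. In the directed class, $p$ and $q$ have opposite signs.*
2. *If $W^\circ$ is sufficient and $(x,y)$ is lean for any bounds $h$, then $\sum_{p\in W^\circ}y_p\ge|y|/2$.*

Part 2 is the key fact. We do not know the best sufficient set, but we can compute a vector with at least half of its mass there. This suggests probing the lists at rates proportional to $y$.

**Algorithm 2.** Give each open port a counter, initially zero.

1. Let $W$ be the set of finished ports. Compute a lean solution $(x,y)$ of $R(W)$. If $y=0$, return $x$.
2. Raise the counter of each port $p$ at rate $y_p$ until some counter equals 1. Probe that port, reset its counter to zero, and go to step 1.

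Step 1 involves only the public data and the edges read. It takes polynomial time, since the absolute values in each column add up to at most two (Edmonds and Johnson [6]).

**Theorem 2.** *In either class, with positive hidden costs:*

1. *Algorithm 2 solves every instance with at most $2Q$ probes.*
2. *On every instance, a correct algorithm makes at least $Q$ probes, and some correct algorithm makes exactly $Q$. An algorithm with error $\eta$ makes at least $(\frac12-\eta)Q$ probes in expectation.*
3. *For $\gamma<2$, no correct algorithm makes at most $\gamma Q$ expected probes on every instance.*

**Proof.** (1) If $y=0$, then $x$ is feasible for (3) and optimal for a relaxation, so it is optimal.

Let $W^\circ$ attain $Q$. The counter of a port $p$ rises by at most $w_p$ in total, because it is never raised after $p$ is finished. So the counters of $W^\circ$ rise by at most $Q$. By Lemma 2(2), all counters together rise by at most $2Q$. Each probe uses up one unit.

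(2) Let $W$ be insufficient, and take $p,q,z$ from Lemma 2(1). Append to lists $p$ and $q$ a new edge with ends $p,q$ and positive cost less than $-c\cdot z$. This lowers the optimal value, and a run that finishes neither $p$ nor $q$ on the original instance sees no difference. Hence a correct algorithm must finish a sufficient set.

For an algorithm with error $\eta$, let $W$ consist of the ports that it finishes with probability at least $\frac12-\eta$. If $W$ were insufficient, the algorithm would finish $p$ or $q$ with probability less than $1-2\eta$, contrary to (∗). So its expected number of probes is at least $(\frac12-\eta)\sum_{p\in W}w_p\ge(\frac12-\eta)Q$.

To attain $Q$ on a given instance, finish $W^\circ$ first and then run Algorithm 2. On that instance $(x^*,0)$ is optimal for $R(W^\circ)$, so no further probe is made.

(3) Fix an integer $X$ and use Example 1. For $a\in\{1,2\}$ and $1\le T\le X$, let $I_{a,T}$ have $T-1$ arcs in bundle $a$ and $2X$ arcs in the other. It has $Q=T$.

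Fix the random choices of the algorithm and run it with $2X$ arcs in both bundles. Let $t_{a,T}$ be the index of the first probe that is the $T$th probe of a list of bundle $a$, or $\infty$ if there is none. The finite values $t_{a,T}$ are distinct. On $I_{a,T}$ the run is the same up to that probe, and it must finish $(s,+)$ or $(t,-)$. So it makes at least $\min\{t_{a,T},2X\}$ probes.

Over the $2X$ instances this is at least $X(2X+1)$ probes, while the values of $Q$ add up to $X(X+1)$. Take expectations and let $X\to\infty$. □

Instance optimality survives in the stronger access model of [9].

**Corollary 1.** *In the directed class, suppose that list lengths are free and that a probe may ask for any entry of any list. Then Algorithm 2 makes at most $8/(1-2\eta)$ times the expected number of probes of any algorithm with error $\eta$.*

**Proof.** Call a hidden arc *heavy* if the other algorithm reads it with probability at least $\frac12-\eta$. Hidden arcs used by $x^*$ are heavy by (∗), since halving the cost of one lowers $\mathrm{OPT}$. Let $W$ consist of the closed ports and the ports whose lists contain only heavy arcs.

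Suppose $W$ is insufficient. Lemma 2(1) gives $(v,+),(v',-)\notin W$ and, after discarding cycles, a simple path of negative cost from $v'$ to $v$ in the residual network of $x^*$. Choose non-heavy arcs $e$ leaving $v$ and $e'$ entering $v'$. Neither is used by $x^*$ or by the path. Exchange their heads if $e\ne e'$, and give the resulting arc $vv'$ a very small cost. This keeps all list lengths and lowers $\mathrm{OPT}$, contrary to (∗).

So $W$ is sufficient. In this model $w_p$ is the length of list $p$, and Algorithm 2 makes at most $2\sum_{p\in W}w_p$ probes. This is at most four times the number of heavy arcs. □

## 4. The running time

Algorithm 2 may solve a relaxation after almost every probe. For flows we can avoid this, at the price of more probes. Let $n_0$ be the number of items of public data.

**Theorem 3.** *For every fixed $\varepsilon\in(0,1)$ there is a deterministic correct algorithm for the directed class, with positive hidden costs, that runs in time*

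$$O\big((Q+n_0)^{1+\varepsilon}+2^{\varepsilon L}\big)$$

*on every instance whose numbers have at most $L$ bits on each side of the binary point. It needs no advance knowledge of $Q$ or $L$.*

If the network has size $n$ and $L=O(\log n)$, this gives time $O((Q+n_0)n^{\varepsilon})$ for every fixed $\varepsilon>0$. By Theorem 2, any algorithm with fixed error $\eta<1/2$ needs expected time $\Omega(Q)$ on the same instance.

We use two published results. The first is that minimum cost flow with $m$ arcs and polynomially bounded integer data can be solved deterministically in time $m^{1+o(1)}$ [2]. The second is the min-ratio cycle solver of [3, Section 3], with quality $\rho$, step size $\rho^2/16$ and accuracy $\rho/16$.

**Fact ([3]).** *There are a number $\rho=m^{-o(1)}\le1/10$ and a deterministic data structure with the following properties. It maintains a flow $x$ on a graph of size at most $m$, with stored gradients $\bar g_e$ and lengths $\bar\lambda_e>0$. Arcs can be inserted with zero flow. A call to* Step *does one of two things.*

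- *It* stalls, *certifying that $\bar g\cdot z\ge-\frac1{10}\sum_e\bar\lambda_e|z_e|$ for every circulation $z$.*
- *It adds to $x$ a circulation $z$ with $\bar g\cdot z=-\rho^2/16$ and $\sum_e\bar\lambda_e|z_e|\le\rho/16$. It reports some arcs with their flows, and their stored values may then be updated. Every unreported arc has moved by at most $\rho/(16\bar\lambda_e)$ since it was last reported or inserted.*

*If flows, gradients, lengths and inverse lengths are polynomially bounded in $m$, then $t$ calls take time $(m+t)m^{o(1)}$, including all insertions, reports and updates.*

### Trials and phases

The algorithm makes trials with $S=2,4,8,\dots$. Put $a=\lceil2/\varepsilon\rceil$. A trial is *valid* if $S\ge Q+n_0$ and $S^a\ge2^L$. Lemmas 3 and 4 below concern a valid trial.

Multiply the costs by $S^a$ and replace infinite capacities by $\max\{1,\sum_v|b_v|\}$. The replacement preserves an optimal solution and does not increase $Q$. All data are now integers of absolute value at most $B=S^{2a}$.

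For $\theta\ge0$, let $F(\theta)$ be the value of (4), in real variables, with $h_p=\theta w_p$ for all $p$. Let $R(\theta,W)$ be the problem with these bounds on $W$ and no bounds elsewhere, and let $F(\theta,W)\le F(\theta)$ be its value. We say that $W$ *settles* $\theta$ if $F(\theta,W)=F(\theta)$. Put $\theta_0=2SB$ and $\theta_1=1/(4S)$.

**Lemma 3.**

1. *The set of closed ports settles $\theta_0$.*
2. *If $W$ settles $\theta$, $\ W'\supseteq W$ and $0\le\theta'\le\theta$, then a lean solution of $R(\theta',W')$ has mass at most $2\theta Q$.*

A *phase* starts with finished ports that settle $2\theta$, and probes until they settle $\theta$. It works on a graph $H$ made of a root $o$, the nodes met so far, the public arcs, the arcs read, and two further kinds of arcs.

- Each open port of a node met has *outlets* of cost 0 and capacity $\theta$. They are directed $v\to o$ for $(v,+)$ and $o\to v$ for $(v,-)$. Their number is one more than the number of entries read from the list. The newest outlet of an unfinished port is its *sensor*.
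- Each node with $b_v\ne0$ has an *artificial* arc of cost $\Pi=2SB$ and capacity $|b_v|$. It goes to $o$ if $b_v>0$ and comes from $o$ otherwise.

Thus a port has at most $w_p$ outlets, and exactly $w_p$ when it is finished.

Let $K=\lceil S^{\varepsilon/2}\rceil$, $m=KS$ and $\mu_0=\Pi SB$. Let $\mu_1$ be the largest power of two below $\theta_1/(40m)$, and put $\delta=\mu_1/(2\Pi)$.

We keep a flow on $H$ that meets $b$ and has positive slacks $s_e=x_e+\delta$ and $s_e'=U_e+\delta-x_e$. Set $\tau_e=K/\theta$ on outlets and $\tau_e=0$ elsewhere. Define

$$\beta(s)=-\ln s+\delta/s,\qquad \psi(s)=-\beta'(s)=1/s+\delta/s^2,$$

$$\Phi(x)=\frac{c\cdot x-F(\theta)}{\mu}+\sum_{e\in H}\big(\beta(s_e)+\beta(s_e')+\tau_ex_e\big),$$

$$g_e=c_e/\mu-\psi(s_e)+\psi(s_e')+\tau_e,\qquad \lambda_e=\psi(s_e)+\psi(s_e')+\tau_e .$$

Here $g$ is the gradient of $\Phi$, and the unknown constant $F(\theta)$ appears only in the analysis. The large term $\tau_e$ in the length makes filling a sensor use up much more potential than the resulting new arcs bring in.

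**Algorithm 3 (one trial).** For $\theta=\theta_0/2,\theta_0/4,\dots,\theta_1$, run the following phase.

1. Saturate the artificial arcs and put zero flow on all others. Set $\mu=\mu_0$ and initialize the data structure with $g$ and $\lambda$.
2. Call Step until it stalls. After each successful call, update $\bar g_e,\bar\lambda_e$ on the reported arcs. For each reported sensor with flow at least $\theta/4$, probe its list once and insert the new arcs of $H$.
3. If $\mu>\mu_1$, halve $\mu$, rebuild the data structure at the current flow, and go to step 2.

After the last phase, compute a lean solution $(x,y)$ of $R(W)$ for the set $W$ of finished ports. If $y=0$, return $x$.

A trial is abandoned if $H$ exceeds size $m$, if a number violates the bounds that hold in a valid trial, or after $S^{1+\varepsilon}$ operations.

**Lemma 4.** *Suppose the finished ports settle $2\theta$ at the start of a phase. While $H$ has size at most $m$:*

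1. *$c\cdot x\ge F(\theta)-m\mu$.*
2. *A successful call keeps all slacks positive and lowers $\Phi$ by at least $\rho^2/32$.*
3. *At a stall, $c\cdot x\le F(\theta,W)+37m\mu$, where $W$ is the current set of finished ports.*

**Proof of Theorem 3.** Any flow returned is optimal, as in Theorem 2, whether or not the trial is valid. We show that a valid trial returns a flow once $S$ exceeds a constant depending on $\varepsilon$.

*Progress.* At the last stall of a phase, Lemma 4 gives

$$F(\theta)-F(\theta,W)\le38m\mu_1<\theta_1.$$

Both values are integer multiples of $\theta_1$, by the integrality of network flows. So $W$ settles $\theta$. With Lemma 3(1), this establishes the hypothesis of Lemma 4 in every phase.

After the last phase, Lemma 3(2) with $\theta'=0$ shows that a lean solution of $R(W)$ has mass at most $1/2$. There is an integral lean solution, so the mass is zero.

*Number of calls.* At the start of a phase, the first term of $\Phi$ is at most 1. By Lemma 4(1) it is always at least $-m$. Each arc contributes $O(\log S)$ when it enters, and always at least $-O(\log S)$. Halving $\mu$ doubles the first term, and so adds at most $37m$ by Lemma 4(3). There are $O(\log S)$ halvings. By Lemma 4(2), a phase therefore has $O(m\rho^{-2}\log S)$ successful calls.

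The same estimates give $\Phi=O(m\log S)$ throughout. Hence $\delta/s=O(m\log S)$ for every slack $s$, and all numbers are polynomially bounded as the Fact requires.

*Number of probes.* Outlets have length at least $K/\theta$, so one call moves at most $\rho\theta/(16K)$ units on all outlets together. Each probe in a phase is caused by its own sensor, whose flow has risen from 0 to at least $\theta/4$. Thus a phase makes

$$O(m\rho^{-2}\log S)\cdot\frac{\rho}{4K}=O(S\rho^{-1}\log S)$$

probes. There are $O(\log S)$ phases, and a probe adds $O(1)$ nodes and arcs. So, as long as $H$ has size at most $m$, its size is in fact at most $S^{1+o(1)}$. For large $S$ the limit $m\ge S^{1+\varepsilon/2}$ is never reached.

*Time.* The phases take time $m^{1+o(1)}$ by the Fact. So does the final computation, by [2]: triple the costs and charge 1 per unit of $y$. This gives a lean solution, because a simple cycle uses at most two arcs at $o$. For large $S$ the total is below $S^{1+\varepsilon}$.

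Hence a trial with $S=O(Q+n_0+2^{L/a})$ succeeds. Adding the time limits of all trials up to this one proves the bound. □

For the ordinary transportation problem we obtain the following.

**Corollary 2.** *With sorted lists without ties and $L$-bit data, (1) can be solved in time $O\big((M+\sum_jr_j)^{1+\varepsilon}+2^{\varepsilon L}\big)$ for every fixed $\varepsilon>0$.*

**Proof.** Put $c_j^0=-1$. Make nodes $(j,t)$ for $0\le t\le M$, with supply $d_j$ at $(j,0)$. For $t\ge1$, give $(j,t-1)$ two uncapacitated hidden arcs of cost $c_j^t-c_j^{t-1}$. One goes to $(j,t)$, and the other to the $t$th warehouse of list $j$. Join each warehouse with $k_i>0$ to a sink by a public arc of cost 0 and capacity $k_i$. Close the plus ports of the warehouses and the sink. This network models (1) with all costs raised by one, and its plus lists can be answered from the sorted lists.

Start the minus list of each of these nodes with a run of unit-cost arcs from a private dummy node, longer than the running time. These arcs can carry no flow, and probes of minus lists can now be answered without any information.

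Let $W$ consist of the closed ports and the plus ports of the nodes $(j,t)$ with $t<r_j$. Put $\pi(j,t)=\max\{0,v_j^*-c_j^t\}$, $\pi(i)=u_i^*$, and $\pi=0$ elsewhere. Then $\pi\ge0$, it vanishes wherever the plus port is outside $W$, and it falls by at most $c_e$ along each hidden arc. Multiplying the equations of $R(W)$ by $\pi$ gives

$$c\cdot x\ge f(u^*)+\sum_jd_j.$$

So $W$ is sufficient and $Q\le3\sum_jr_j$. Apply Theorem 3 with a smaller $\varepsilon$. □

Liu [11] observes that the variables of (1) correspond to the two-element bases of a matroid on the constraints, and suggests greedy methods for other matroids. Lemma 2 rests on each variable having two ends. With three, instance optimality fails already for a partition matroid, that is, for three-index assignment. There each edge is a triple with one node from each of three classes, and $b$ is the all-ones vector.

**Theorem 4.** *For all $k,T\ge2$ there are $k$ three-index assignment instances, in the list model of Section 3, with the following property. Each is solved with $T$ probes by some correct algorithm, but every correct algorithm makes at least $(k+1)T/2$ expected probes on one of them.*

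**Proof.** Take nodes $A_i,B_i,C_i$ for $1\le i\le2k-1$. The public triples are the diagonal triples $(A_i,B_i,C_i)$ and the links $(A_{2g-1},B_{2g},C_{2g+1})$ for $1\le g<k$. The first diagonal triple costs 1, and all other public triples cost 0.

Close the nodes covered by links. Their equations force all diagonal triples to have a common value $\alpha$. Split the remaining $3k$ nodes into $k$ triples, called groups. In instance $I_g$, the hidden edges are $T-1$ copies of group $g$ and $kT$ copies of each other group, all of cost 2.

Finishing one list of group $g$ shows that every solution costs at least $\alpha+2(1-\alpha)\ge1$. So $T$ probes prove that the diagonal is optimal. On the other hand, a correct algorithm must finish some list, since appending a very cheap copy to every group lowers the optimum.

Fix the random choices and run the algorithm with $kT$ copies of every group. Let $t_g$ be the first time that a list of group $g$ is probed for the $T$th time. The $i$th smallest $t_g$ is at least $iT$. On $I_g$ the algorithm makes at least $\min\{t_g,kT\}$ probes. Average over $g$ and take expectations. □

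We have not proved an analogue of Theorem 3 for the general class (3). For matching, our guarantee concerns the number of probes only.

## Appendix

**Proof of Lemma 1.** (1) If $u^*>0$, lowering all prices by the same small amount does not lower $f$, because $\sum_ik_i\ge\sum_jd_j$. This contradicts the choice of $u^*$.

(2) At $u^*$ no slope is positive, so $A=\emptyset$. If $u\ne u^*$, then $f(u)<f(u^*)$. By concavity, the derivative of $f$ in direction $z=u^*-u\ge0$ is positive. The derivative of $v_j$ is the least $z_i$ over the minimizers $i$ in (2). So the derivative of $f$ equals $\int_0^\infty\Delta_u(\{i:z_i>t\})\,dt$, and some set has positive slope.

(3) Suppose $\alpha'=\min_{i\in A}(u_i^*-u_i)<\alpha$. Put $u'=u+\alpha'e_A\le u^*$ and $D=\{i\in A:u_i'=u_i^*\}\ne\emptyset$. For small $t>0$, the componentwise minimum of $u'+te_A$ and $u^*$ is $u'+te_{A\setminus D}$. Supermodularity and the optimality of $u^*$ give $f(u'+te_{A\setminus D})\ge f(u'+te_A)$. Thus

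$$\Delta_{u'}(A\setminus D)\ge\Delta_{u'}(A)=\Delta_u(A).$$

Lowering all prices in $A$ equally does not change a set of minimizers contained in $A$. So $\sigma_{u'}(A\setminus D)\subseteq\sigma_u(A\setminus D)$, and $\Delta_u(A\setminus D)\ge\Delta_u(A)$. This contradicts the choice of $A$. □

**Proof of Lemma 2.** Let $(x,y)$ be an integer solution of (4). Take $|x_e-x_e^*|$ copies of each edge $e$, reversing the signs of both ends if $x_e<x_e^*$. Add $y_p$ half-edges with a single end at $p$. At every node there are equally many plus and minus ends, so we can pair them. The copies and half-edges then split into cycles and paths, and each path contains exactly two half-edges.

Each such *piece* gives a vector $(z,y')$ with $\sum_ea_ez_e+\sum_p\chi_py_p'=0$ and $0\le y'\le y$. Both $x^*+z$ and $x-z$ lie coordinatewise between $x^*$ and $x$.

(1) Apply this to an optimal solution of $R(W)$, which costs less than $x^*$. Cycles have $c\cdot z\ge0$ because $x^*$ is optimal. So some path has $c\cdot z<0$, and its half-edges give $p$ and $q$. In the directed class the coordinates of $\chi_p+\chi_q$ add up to zero, so the signs are opposite.

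(2) Suppose a path has both half-edges outside $W^\circ$. Then $(x^*+z,y')$ is feasible for $R(W^\circ)$, so $c\cdot z\ge0$. But then $(x-z,y-y')$ is feasible for the bounds $h$, costs no more than $x$, and has smaller mass. This contradicts leanness. So every path has a half-edge in $W^\circ$.

For real flows, regard $y$ as flow on arcs to and from a root $o$. Decompose the circulation $(x-x^*,y)$ into simple cycles that agree with it in sign. A cycle through $o$ carries equal amounts at two ports, and the same argument applies. □

**Proof of Lemma 3.** (1) Let $W$ be the set of closed ports. A lean solution of $R(\theta_0,W)$ uses only public arcs, and does not absorb at both ports of a node. So $y_p\le B+SB\le\theta_0w_p$ at each open port. It is therefore feasible in the problem defining $F(\theta_0)$.

(2) Let $(x,y)$ be lean for the bounds $\theta w$. Lemma 2(2), applied to a set attaining $Q$, gives

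$$|y|\le2\theta Q.\tag{5}$$

Since $F(\theta,W)\le F(\theta,W')\le F(\theta)=F(\theta,W)$, this solution is optimal for $R(\theta,W')$.

Let $(x',y')$ be lean for $R(\theta',W')$. It is feasible for $R(\theta,W')$. Decompose $(x'-x,y'-y)$ into simple cycles that agree with it in sign. If $|y'|>|y|$, some cycle increases the flow on both of its arcs at $o$.

Adding this cycle to $(x,y)$ is feasible in $R(\theta,W')$, so its cost is nonnegative. Subtracting it from $(x',y')$ is feasible in $R(\theta',W')$, because no coordinate of $y'$ rises. The subtraction lowers the mass without raising the cost, a contradiction. So $|y'|\le|y|\le2\theta Q$. □

**Proof of Lemma 4.** (1) Let $x^\theta$ be a lean solution for the bounds $\theta w$, viewed as a flow on the whole network with $w_p$ outlets at each port. By (5), at most $2Q$ open ports reach their bound. So all but at most $2Q+n_0\le2S$ nodes have zero-cost residual arcs both to and from $o$.

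Contract those nodes into $o$. The resulting residual network has no negative cycle, at most $2S+1$ nodes, and costs of absolute value at most $B$. Shortest distances give a potential whose values differ by at most $\Pi$, and under which all residual arcs have nonnegative reduced cost. Artificial arcs, on which we put $x^\theta_e=0$, also have nonnegative reduced cost. All reduced costs $\hat c_e$ have absolute value at most $2\Pi$.

Extend $x$ by zero outside $H$. Then

$$c\cdot x-F(\theta)=\sum_e\hat c_e(x_e-x_e^\theta).$$

A term is nonnegative when $0\le x_e\le U_e$. Only arcs of $H$ can violate these bounds, and by at most $\delta$. So the sum is at least $-2\Pi\delta m\ge-m\mu$.

(2) During a call, each $x_e$ stays within $\rho/(8\bar\lambda_e)$ of the flow at which its stored values were computed. Since $\bar\lambda_e$ is at least the inverse of either slack at that flow, both slacks change by a factor within $1\pm\rho/8$. In particular they stay positive. The values of $\psi$ change by a factor within $1\pm3\rho/8$. Hence, throughout the move,

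$$|g_e-\bar g_e|\le\tfrac\rho2\bar\lambda_e,\qquad\bar\lambda_e\le2\lambda_e.\tag{6}$$

These bounds leave room for rounding the stored values to $O(\log S)$ bits. So $\Phi$ changes by at most $-\rho^2/16+(\rho/2)(\rho/16)=-\rho^2/32$.

(3) By the Fact and (6), at a stall every circulation $z$ on $H$ satisfies

$$g\cdot z+\tfrac12\sum_e\lambda_e|z_e|\ge0.\tag{7}$$

Take a lean solution of $R(\theta,W)$. By Lemma 3(2) its mass is at most $4\theta S$. It uses only public arcs and arcs in finished lists, and it absorbs only at nodes already met.

Turn it into a flow $x'$ on $H$ as follows. At a finished port, spread $y_p$ over the outlets within their capacities. At an unfinished port, put all of $y_p$ on the sensor, even if this exceeds its capacity. Leave the artificial arcs empty. Then $c\cdot x'=F(\theta,W)$.

Apply (7) to $z=x'-x$. Apart from $c_ez_e/\mu$, arc $e$ contributes

$$\psi(s_e)\big(\tfrac12|z_e|-z_e\big)+\psi(s_e')\big(\tfrac12|z_e|+z_e\big)+\tau_e\big(\tfrac12|z_e|+z_e\big).$$

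The first term is positive only if $z_e<0$. Then $x_e>0$, so $s_e>\delta$, $\psi(s_e)\le2/s_e$ and $|z_e|\le s_e$. The term is therefore at most 3.

Symmetrically, the second term is at most 3 whenever $x_e'\le U_e$. This covers all arcs except sensors. A sensor was last reported or inserted with flow below $\theta/4$, so $x_e\le\theta/2$ and $\psi(s_e')\le4/\theta$. As $z_e\le x_e'+\delta$, its second term is at most $3+6x_e'/\theta$.

The third term is at most $\frac32\tau_e(x_e'+\delta)\le\frac32\tau_ex_e'+1$.

Summing over $H$ gives

$$\frac{c\cdot x-F(\theta,W)}{\mu}\le7m+\Big(6+\frac32K\Big)4S\le37m.\qquad\square$$
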